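# Transience of gossip decides the stability of cooperation in a continuous model of indirect reciprocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated averaging turns private assessments into a consensus, but can this consensus support a norm when individuals are free to change how they judge? We answer this question in a continuous model of indirect reciprocity, taken in the limit of many weakly observed encounters per round. Each act is perceived with a shared and a private Gaussian error, and the impressions are averaged by a bi-stochastic matrix on a homogeneous network. The cost of help is strongly convex, and payoffs are discounted. A norm may be any function of the recipient's record, with no bound on memory or depth. We prove that cooperation can resist all mutants, for some value of the benefit, if and only if the random walk of the averaging process is transient. If the walk is recurrent, as on one- and two-dimensional lattices, every cooperative norm is invaded, however small the errors are. If it is transient, nearly full cooperation is strictly stable when the discounted benefit exceeds the cost and both errors are scaled down sufficiently. For quadratic cost and second-order norms, we locate the threshold within a factor of two, and exactly if costly harm is allowed. We also show that, in a well-mixed population, partial averaging of second-order verdicts instead of impressions rewards mutants who stop judging.

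## I. Introduction

To call someone good is seldom a statement about that person alone. Refusing a cheat differs from refusing an honest neighbor, and whether the refused person was a cheat depends on whom he or she had refused before. Two people who agree on a reputation have therefore agreed, implicitly, on a chain of past events.

The theory of indirect reciprocity has mostly treated this agreement in one of two ways. With public assessment it is taken for granted, and the stable norms are known in detail [1,2]. With private assessment it is left to the observers, and cooperation becomes more fragile [3], although some norms resist a finite list of competitors [4]. Models of gossip lie in between. Kawakatsu, Kessinger, and Plotkin determined how much gossip protects a norm against unconditional strategies [5]. Murase and Hilbe proved that independent opinions rule out stable cooperation, and that correlated opinions can protect it against changes of the behavioral rule [6].

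Changes of the assessment rule are harder to control. Mun, Le, and Baek [7] described reputation formation as repeated averaging by a bi-stochastic matrix, combined with the continuous model of indirect reciprocity [8]. They found that complete averaging lets mutants with slightly different assessment rules invade neutrally. Their work raises a general question: which averaging processes allow any norm at all to resist every change in judgment and behavior?

We answer this question for a noisy version of their model, in which people average their impressions of individual acts and then judge for themselves. We assume many weakly observed encounters, a strongly convex cost, and behavior that depends on the recipient's record only. Convergence to consensus turns out to be insufficient. The residual variance must be summable over time, which means that the random walk defined by the averaging matrix must be transient (Theorems 1 and 2). We also obtain a threshold for the benefit (Theorem 3), and show that the neutral invasion of Ref. [7] becomes strict when verdicts are averaged only partially (Theorem 4).

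The closest precedent for our negative result is Bhaskar's theorem for overlapping generations [9] (see also Ref. [10]). There, transfers unravel under bounded memory and small payoff shocks, because nobody has a reason to heed an event that the next player cannot see. We borrow this backward induction. In our setting memory is unbounded, and the induction is driven by the accumulation of small disagreements. The fragility of almost common knowledge is also familiar from Refs. [11,12]. To our knowledge, the transience criterion and the threshold are new.

Section II defines the model. Section III contains the invasion analysis and the construction of stable norms. Section IV discusses the results and their limits.

## II. Model

### A. Reputation formation

In each round, every member of a large population acts as a donor toward $n$ recipients drawn at random. An act is a number $a\in[0,1]$, which gives $ba$ to the recipient and costs the donor $c(a)$. Payoffs are counted per encounter and discounted by $\delta\in(0,1)$ per round.

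We assume that $c$ is continuously differentiable, that $c(0)=0$ and $c'(0)\ge0$, and that $c(a)-\gamma a^2/2$ is convex for some $\gamma>0$, however small. Such a function also arises in the binary donation game when the cost is drawn privately from a bounded positive density on a bounded interval. In that case, $a$ is the probability of helping.

Each individual $k$ forms an *impression* of each act,

$$m_k^{(0)}=a+\sqrt n\,(\tau z+\sigma z_k),\qquad \tau,\sigma>0. \tag{1}$$

The shared error $z$ and the private errors $z_k$ are independent standard Gaussian variables, drawn afresh for every act. Because of the factor $\sqrt n$, a donor's average conduct in a round is perceived with an error of finite size as $n\to\infty$.

Once per round, the impressions are replaced by weighted averages, $\vec m^{(l+1)}=W\vec m^{(l)}$, where $W$ is bi-stochastic [7,13]. This leaves the act and the shared error unchanged. When the act is $l$ rounds old, the variance of the private error has been multiplied by

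$$p_l=\sum_j\big[(W^l)_{kj}\big]^2. \tag{2}$$

Since $W$ cannot increase the Euclidean norm, $p_l$ is nonincreasing.

We let the population size tend to infinity. We assume that in this limit $p_l$ does not depend on $k$, and that individuals picked at random have independent private errors. Define

$$G=\sum_{l\ge1}p_l,\qquad v_l=\tau^2+\sigma^2p_l,\qquad \rho_l=\frac{\tau^2}{v_l}. \tag{3}$$

We call the gossip *transient* if $G<\infty$ and *recurrent* otherwise. For symmetric $W$, $p_l$ is the probability of return after $2l$ steps, so these words have their usual meaning [14]. Table I gives examples.

**Table I.** Averaging processes in a population of size $N\to\infty$. The lattice weights are translation invariant, symmetric, irreducible, and of finite range.

| Process | $p_l$ | Type |
|---|---|---|
| No gossip | $1$ | recurrent |
| Lattice, $d=1,2$ | of order $l^{-d/2}$ | recurrent |
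| Lattice, $d\ge3$ | of order $l^{-d/2}$ | transient |
| $w_{kj}=\theta\,\mathbf 1_{k=j}+(1-\theta)/N$ with $0\le\theta<1$ [7] | $\theta^{2l}$ | transient |

We will use the standardized impression $x=m^{(l)}/\sqrt{nv_l}$. It equals $\xi+a/\sqrt{nv_l}$, where $\xi$ is standard Gaussian. If two observers consult the same act at ages $l$ and $l'$, their values of $\xi$ have correlation $(\rho_l\rho_{l'})^{1/2}$.

### B. Normative dynamics

In the continuous model, an observer evaluates each act in the light of what he or she thinks of the recipient, and then averages over the recipients [7,8]. To allow every rule of this kind, we expand the evaluation in a complete basis.

Let $h_r$ be the Hermite polynomial of degree $r$, normalized with respect to the standard Gaussian distribution. A *question* is a triple $q=(l,r,T)$, where $l\ge1$ and $r\ge0$ are integers and $T$ is a finite multiset of questions constructed earlier. We exclude $(r,T)=(0,\emptyset)$. We picture $T$ as a finite rooted tree, in which each member $(l,r,T')$ hangs the tree $T'$ from the root by an edge labeled $(l,r)$.

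The *record* of individual $i$ before a given round is a list $X(i)=(X_q(i))$ of answers. An observer computes it recursively from his or her current impressions:

$$X_{(l,r,T)}(i)=\frac1{\sqrt n}\sum_j h_r(x_{ij})\,e_T\big(X(j)\big)-\text{const},\qquad e_T(X)=\prod_q h_{T(q)}(X_q). \tag{4}$$

Here $j$ runs over the recipients whom $i$ met $l$ rounds earlier, $X(j)$ is the record of $j$ before that meeting, and $T(q)$ is the multiplicity of $q$ in $T$. The constant makes the mean zero for residents. For example, $q_1=(1,1,\emptyset)$ asks how generous $i$ was in the last round, and $q_2=(1,1,\{q_1\})$ asks whether $i$ gave more to the generous.

As $n\to\infty$, any finite set of answers, given by finitely many observers with arbitrary delays, converges with all moments to a centered Gaussian vector. Answers to different questions become independent, with unit variance. If $X'$ is a second observer's reading of the same record, made $L$ rounds after the undelayed reading $X$, then

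$$\mathbb E[e_T(X')\mid X]=\lambda_L(T)\,e_T(X),\qquad \lambda_L(T)=\prod_{\text{edges of }T}(\rho_A\,\rho_{A+L})^{r/2}. \tag{5}$$

The age $A$ of an edge is the sum of the labels $l$ from the root down to and including that edge.

These assertions follow by induction on the height of the trees, for all delays at once. In an infinite population, different recipients have independent pasts. Thus different values of $l$ give independent sums in Eq. (4), and each sum has independent, identically distributed terms. Their moments are bounded uniformly in $n$ by the induction hypothesis, so the central limit theorem applies with convergence of moments. To compute covariances, we may replace $x_{ij}$ by $\xi_{ij}$, which is independent of the recipient's past. For standard Gaussian variables with correlation $\rho$, Mehler's formula states that $\mathbb E[h_r(\xi')\mid\xi]=\rho^rh_r(\xi)$ [15]. It makes distinct questions uncorrelated and supplies the factor in Eq. (5) for each edge. Gaussian limits of this type are classical for symmetric statistics [16].

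We write $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|^2=\langle f,f\rangle$. In the limit, the functions $e_T$ form an orthonormal basis of the square-integrable functions of $X$ [15]. Hence the products $h_re_T$ span all square-integrable ways of evaluating an encounter.

A *norm* is a measurable function $s(X)\in[0,1]$, which prescribes the help given to a recipient with record $X$. It combines the assessment rule and the behavioral rule, and we identify norms that agree almost surely. We call $s$ *second order* if it involves only answers $X_{(1,r,T)}$. Such a norm judges a person by the last round of his or her conduct, together with the records of the recipients in that round.

Suppose that a single mutant switches from $s$ to another norm $a$ and keeps it. Each impression of the mutant's acts changes by $(a-s)/\sqrt{nv_L}$ at age $L$. Since $\mathbb E\,h_r'(\xi)$ is one for $r=1$ and zero otherwise, Eqs. (4) and (5) show that a round played $L$ rounds ago shifts the mutant's record by a vector $u_L$ whose only nonzero entries are

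$$(u_L)_{(L,1,T)}=v_L^{-1/2}\lambda_L(T)\,\langle a-s,e_T\rangle. \tag{6}$$

The normalized payoff difference between the mutant and a resident is therefore

$$\Delta\pi(a)=(1-\delta)\,b\sum_{t\ge1}\delta^t\,\mathbb E\big[s(X+u_1+\dots+u_t)-s(X)\big]-\mathbb E\big[c(a)-c(s)\big]. \tag{7}$$

This derivation applies to continuous norms involving finitely many answers. Equation (7) itself makes sense for all norms, because $\|u_L\|_{\ell^2}\le\|a-s\|/\tau$ and square-summable shifts preserve Gaussian null sets. From now on, Eqs. (5)–(7) define the model, and Theorems 1–3 are statements about it.

A norm is an *equilibrium* if $\Delta\pi(a)\le0$ for all $a$. It is *strictly stable* if $\Delta\pi(a)<0$ for all $a\ne s$. Unconditional defection, $s=0$, is always strictly stable.

## III. Results

### A. Invasion analysis

#### 1. Incentive to cooperate

Let us first show that a norm can be invaded unless it matches the incentives that it creates. For $u\in\ell^2$, differentiating the Gaussian density gives

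$$\frac{d}{dt}\mathbb E\,s(X+tu)=\mathbb E\big[s(X+tu)\,u\cdot X\big],\qquad \frac{d^2}{dt^2}\mathbb E\,s(X+tu)=\mathbb E\big[s(X+tu)\big((u\cdot X)^2-\|u\|_{\ell^2}^2\big)\big].$$

Since $|s|\le1$, the second derivative is at most $2\|u\|_{\ell^2}^2$ in absolute value. The vectors $u_L$ have disjoint supports, so $\|u_1+\dots+u_t\|_{\ell^2}^2\le t\|a-s\|^2/\tau^2$. Taylor's formula in Eq. (7) then yields

$$\Delta\pi(a)\ge\langle a-s,Y\rangle-\mathbb E\big[c(a)-c(s)\big]-B\|a-s\|^2, \tag{8}$$

where $B=b\delta/[(1-\delta)\tau^2]$ and

$$Y=b\sum_{L\ge1}\frac{\delta^L}{\sqrt{v_L}}\sum_T\lambda_L(T)\,\langle s,X_{(L,1,T)}\rangle\,e_T. \tag{9}$$

The series converges in mean square by Bessel's inequality. The function $Y(X)$ is the marginal return on helping a recipient whose record appears to be $X$.

Let $\phi(y)$ be the act that maximizes $ay-c(a)$. Then $\phi(0)=0$, and strong convexity gives

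$$y\phi(y)-c(\phi(y))\ge ya-c(a)+\frac\gamma2\big(a-\phi(y)\big)^2 \tag{10}$$

for every act $a$. Adding two instances of this inequality shows that $\phi$ is nondecreasing and Lipschitz with constant $1/\gamma$.

Put $\Gamma=\|s-\phi(Y)\|$, and consider the mutant $a=(1-f)s+f\phi(Y)$ with $f=\gamma/(\gamma+4B)$. By convexity of $c$ and Eq. (10), the first two terms on the right of Eq. (8) add up to at least $f\gamma\Gamma^2/2$. Since $Bf\le\gamma/4$, we obtain

$$\Delta\pi(a)\ge\frac{\gamma^2}{4(\gamma+4B)}\,\Gamma^2. \tag{11}$$

It remains to bound $\Gamma$ from below.

#### 2. Regress of assessments

Let $w=(l_1,\dots,l_k)$ be a word of positive integers. We say that a tree *contains* $w$ if some path starting at its root carries the labels $(l_1,1),\dots,(l_k,1)$. Let $P_w$ be the orthogonal projection onto the span of those $e_T$ for which $T$ contains $w$. For the empty word, $P_w$ is the identity. Thus $\|P_ws\|$ measures how much the norm depends on a chain of $k$ acts, each performed by the recipient of the act above it.

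Three observations control these projections.

First, a tree contains a nonempty word $w$ exactly when $\{q\}$ contains $w$ for one of its members $q$. Consequently, $I-P_w$ is the conditional expectation given all answers $X_q$ for which $\{q\}$ does not contain $w$. Any function of these answers is annihilated by $P_w$, and one such function is $\phi((I-P_w)Y)$. Hence

$$\|P_w\phi(Y)\|\le\big\|\phi(Y)-\phi\big((I-P_w)Y\big)\big\|\le\gamma^{-1}\|P_wY\|. \tag{12}$$

This holds for the empty word too, because $\phi(0)=0$. A nonlinear response therefore cannot create dependence on a chain that the incentive ignores.

Second, if $T$ contains $w$, we may keep only the edges of the corresponding path in Eq. (5). With $A_j=l_1+\dots+l_j$, this gives

$$\lambda_L(T)\le\prod_{j=1}^k(\rho_{A_j}\rho_{A_j+L})^{1/2}. \tag{13}$$

Third, if $T$ contains $w$, then $X_{(L,1,T)}$ is a basis function whose tree contains the longer word $Lw=(L,l_1,\dots,l_k)$. By Bessel's inequality,

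$$\sum_{T\text{ containing }w}\langle s,X_{(L,1,T)}\rangle^2\le\|P_{Lw}s\|^2. \tag{14}$$

In other words, donors can be rewarded for heeding a chain of length $k$ only by people who heed a chain of length $k+1$.

We insert Eqs. (13) and (14) into Eq. (9), and combine the result with Eq. (12) and $\|P_ws\|\le\Gamma+\|P_w\phi(Y)\|$. This gives

$$\|P_ws\|\le\Gamma+\sum_{L\ge1}K_L(w)\,\|P_{Lw}s\|,\qquad K_L(w)=\frac{b\delta^L}{\gamma\sqrt{v_L}}\prod_{j=1}^k(\rho_{A_j}\rho_{A_j+L})^{1/2}. \tag{15}$$

Now iterate from the empty word and use $\|P_ws\|\le1$. For every $k$ we find

$$\|s\|\le\Gamma\,(S_0+\dots+S_{k-1})+S_k, \tag{16}$$

where $S_0=1$ and

$$S_k=\sum_{L_1,\dots,L_k\ge1}K_{L_1}(\emptyset)\,K_{L_2}(L_1)\cdots K_{L_k}(L_{k-1},\dots,L_1).$$

The numbers $S_k$ do not depend on the norm. If $S=\sum_kS_k$ is finite, then $\|s\|\le S\Gamma$, and Eq. (11) becomes

$$\Delta\pi(a)\ge C\|s\|^2,\qquad C=\frac{\gamma^2}{4(\gamma+4B)S^2}>0. \tag{17}$$

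#### 3. Recurrent gossip

Suppose that $G=\infty$. We will show that $S$ is finite for every $b$. Define

$$U_l=-\tfrac12\ln\rho_l=\tfrac12\ln\big(1+\sigma^2p_l/\tau^2\big).$$

This sequence is nonincreasing and has infinite sum.

Let $t_0=0$ and $t_j=L_1+\dots+L_j$. The ages along the word $(L_{j-1},\dots,L_1)$ are $t_{j-1}-t_i$ for $0\le i<j-1$, and adding $L_j$ turns them into $t_j-t_i$. Moreover, $v_{L_j}^{-1/2}=\rho_{t_j-t_{j-1}}^{1/2}/\tau$. Bounding the undelayed factors $\rho_A^{1/2}$ in Eq. (15) by one, we obtain

$$S_k\le\Big(\frac b{\gamma\tau}\Big)^k\sum_{0<t_1<\dots<t_k}\delta^{t_k}\exp\Big(-\sum_{0\le i<j\le k}U_{t_j-t_i}\Big). \tag{18}$$

The right-hand side is the partition function of a gas on the time axis. Disagreement makes the particles repel each other, while discounting pushes them together. We split the sum according to whether $t_k>Jk$, where $J$ is a large integer.

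If $t_k>Jk$, then $\delta^{t_k}\le\delta^{Jk/2}\delta^{t_k/2}$. These terms contribute at most

$$\Big(\frac b{\gamma\tau}\,\delta^{J/2}\,\frac{\sqrt\delta}{1-\sqrt\delta}\Big)^k,$$

and we fix $J$ so that this is at most $2^{-k}$.

If $t_k\le Jk$, take an integer $g$ with $1\le g\le k/2$. There are more than $k/2$ differences $t_{i+g}-t_i$, and their sum is at most $gt_k\le gJk$. At most $k/4$ of them exceed $4Jg$, so at least $k/4$ do not. It follows that

$$\sum_{i<j}U_{t_j-t_i}\ge kE_k,\qquad E_k=\frac14\sum_{1\le g\le k/2}U_{4Jg}.$$

Since $U_l$ is nonincreasing and not summable, $E_k\to\infty$. These terms contribute at most

$$\Big(\frac b{\gamma\tau}\,\frac\delta{1-\delta}\,e^{-E_k}\Big)^k,$$

which is also below $2^{-k}$ for large $k$. Hence $S<\infty$, and Eq. (17) proves our first result.

**Theorem 1.** *Let the gossip be recurrent, and fix any $b,\tau,\sigma>0$, any $\delta\in(0,1)$, and any cost as in Sec. II A. There is a constant $C>0$ such that every norm $s$ admits a mutant with*

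$$\Delta\pi\ge C\,\mathbb E[s^2].$$

*In particular, unconditional defection is the only equilibrium.*

The constant is the same for all norms. Thus a sequence of increasingly elaborate norms cannot even approach equilibrium while keeping a fixed positive level of cooperation.

### B. Stable cooperation under transient gossip

#### 1. Construction of the norm

Now let $G<\infty$. Then the quantity

$$\Theta=\tau\prod_{l\ge1}\Big(1+\frac{\sigma^2p_l}{\tau^2}\Big) \tag{19}$$

is finite. Define $q_1=(1,1,\emptyset)$ and $q_{k+1}=(1,1,\{q_k\})$, and write $H_k=X_{q_k}$, with $H_0=1$. Set $R_0=1$ and

$$R_k=\lambda_1(\{q_k\})=\prod_{j=1}^k(\rho_j\rho_{j+1})^{1/2}.$$

As $k\to\infty$, $R_k$ decreases to $R_\infty=\sqrt{v_1}/\Theta>0$.

For parameters $\mu>0$ and $\kappa>1/R_\infty$, consider the second-order norm

$$s=\phi(V),\qquad V=\sum_{k\ge0}y_kH_k,\qquad y_0=\mu,\qquad y_{k+1}=\frac{y_k}{\kappa R_k}. \tag{20}$$

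The coefficients decay at least geometrically. Hence $V$ is Gaussian with mean $\mu$ and standard deviation $\omega=\mu\,\nu(\kappa)$, where

$$\nu(\kappa)^2=\sum_{k\ge1}\big(\kappa^kR_0\cdots R_{k-1}\big)^{-2}.$$

The function $\nu$ is positive and continuous, and it tends to zero as $\kappa\to\infty$.

The meaning of $V$ is clearest without private errors, when all $R_k$ equal one. A donor's $V$ then grows with the sum of his or her acts, each weighted by the recipient's $V$. Helping the good is praised and helping the bad is blamed, as in Stern Judging. The factors $1/R_k$ compensate for disagreement about long chains.

By Eq. (6), a mutant $a$ shifts the value of $V$ assigned to it by

$$t=\frac1{\sqrt{v_1}}\sum_{k\ge0}y_{k+1}R_k\langle a-s,H_k\rangle=\frac{\langle a-s,V\rangle}{\kappa\sqrt{v_1}}. \tag{21}$$

With $\Psi(t)=\mathbb E\,\phi(V+t)$, Eq. (7) reads

$$\Delta\pi(a)=\delta b\,[\Psi(t)-\Psi(0)]-\mathbb E\big[c(a)-c(s)\big]. \tag{22}$$

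We will choose the parameters so that

$$\delta b\,\Psi'(0)=\kappa\sqrt{v_1}. \tag{23}$$

Equation (10) gives $\mathbb E[c(a)-c(s)]\ge\langle a-s,V\rangle+\gamma\|a-s\|^2/2$. Under Eq. (23), every mutant therefore satisfies

$$\Delta\pi(a)\le\delta b\,\big[\Psi(t)-\Psi(0)-t\Psi'(0)\big]-\frac\gamma2\|a-s\|^2. \tag{24}$$

Two tasks remain: to solve Eq. (23), and to control the bracket in Eq. (24), including for large deviations from $s$.

#### 2. Nearly full cooperation

Fix $W$, $c$, the ratio $\sigma/\tau$, and $\varepsilon>0$. This also fixes the numbers $\rho_l$ and the function $\nu$. Let $\Phi$ be the standard normal distribution function.

Choose $x_0<0$ with $1-\Phi(x_0)>1/(1+\varepsilon)$. Then choose $\kappa$ so large that $x_*=1/\nu(\kappa)$ exceeds one and satisfies

$$\Phi(x_*-1)-\Phi(x_0)>\frac1{1+\varepsilon},\qquad \Phi(x_*-1)-(x_*-x_0)\,\Phi'(x_*-1)\ge\Phi(1). \tag{25}$$

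The remaining parameter is $\omega=\mu\nu$.

The function $\phi$ rises from zero to one within $[0,c_1]$, where $c_1=c'(1)>0$. It is thus the distribution function of a random variable $Q\in[0,c_1]$, and

$$\Psi(t)=F(x_*+t/\omega),\qquad F(x)=\mathbb E\,\Phi(x-Q/\omega).$$

For every $\omega\ge c_1$, the function $F$ is concave on $[1,\infty)$ and obeys

$$\Phi(x-1)\le F(x)\le\Phi(x),\qquad \Phi'(x_*)\le F'(x_*)\le\Phi'(x_*-1). \tag{26}$$

Equation (23) becomes $\delta b\,F'(x_*)/\omega=\kappa\tau/\sqrt{\rho_1}$. Its left-hand side is continuous in $\omega$ and vanishes as $\omega\to\infty$. At $\omega=c_1$, it is at least as large as the right-hand side, provided that

$$\tau\le\eta\,\delta b,\qquad \eta=\frac{\sqrt{\rho_1}\,\Phi'(x_*)}{\kappa c_1}.$$

Under this condition, Eq. (23) has a solution $\omega\ge c_1$.

Assume also that $\delta b\ge(1+\varepsilon)c(1)$. Take any mutant $a\ne s$, and put $x=x_*+t/\omega$.

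- If $x\ge1$, concavity puts $F(x)$ on or below the tangent at $x_*$. Equation (24) then gives $\Delta\pi<0$.
- If $x_0\le x<1$, Eqs. (25) and (26) show that the tangent is at least $\Phi(1)\ge F(x)$. Again Eq. (24) gives $\Delta\pi<0$.
- If $x<x_0$, Eqs. (25) and (26) show that the benefit lost in Eq. (22) exceeds $\delta b/(1+\varepsilon)\ge c(1)$. The saving in cost is at most $c(1)$, so $\Delta\pi<0$.

Finally, the level of cooperation is $\mathbb E s=F(x_*)>1/(1+\varepsilon)>1-\varepsilon$. We have proved the following.

**Theorem 2.** *Let the gossip be transient, and fix the cost, the ratio $\sigma/\tau$, and $\varepsilon>0$. There is $\eta>0$ such that a strictly stable second-order norm with $\mathbb E s>1-\varepsilon$ exists whenever*

$$\delta b\ge(1+\varepsilon)\,c(1)\qquad\text{and}\qquad\tau\le\eta\,\delta b.$$

*Together with Theorem 1, this shows that for fixed $\tau,\sigma,\delta$, and $c$, an equilibrium other than unconditional defection exists for some $b$ if and only if the gossip is transient.*

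#### 3. Threshold for quadratic cost

Let $c(a)=\gamma a^2/2$. Besides the range of acts $\mathcal A=[0,1]$, we consider $\mathcal A=[-1,1]$, where a negative act harms the recipient at a cost to the donor. Sections III A and III B 1 apply to both ranges without change.

For a second-order resident, only $L=1$ contributes to Eq. (9). In Eq. (16), we may then replace $S_k$ by

$$\prod_{j=0}^{k-1}\frac{\delta b\,R_j}{\gamma\sqrt{v_1}}.$$

The ratio of consecutive terms tends to $\delta b/(\gamma\Theta)$. If this ratio is below one, the sum converges, and Eq. (17) excludes every nonzero equilibrium of second order.

For the converse, we use the norm of Eq. (20), for which $\Psi'(t)=\gamma^{-1}\Pr(V+t\in\gamma\mathcal A)$. With $\kappa_1=\delta b/(\gamma\sqrt{v_1})$, Eq. (23) reads

$$\kappa=\kappa_1\Pr(V\in\gamma\mathcal A). \tag{27}$$

Note that $\kappa_1R_\infty=\delta b/(\gamma\Theta)$. As $\mu\to0$ at fixed $\kappa$, the probability in Eq. (27) tends to one for $\mathcal A=[-1,1]$, and to $\Phi(1/\nu)>1/2$ for $\mathcal A=[0,1]$.

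In the first case, assume $\delta b>\gamma\Theta$ and choose $\kappa_0\in(1/R_\infty,\kappa_1)$. In the second, assume $\delta b>2\gamma\Theta$ and take $\kappa_0=\kappa_1/2>1/R_\infty$. For every sufficiently small $\mu$, the right-hand side of Eq. (27) exceeds the left at $\kappa_0$ and does not exceed it at $\kappa_1$. By continuity, there is a solution $\kappa\in[\kappa_0,\kappa_1]$.

The density of $V$ is less than $1/\omega$, so $|\Psi''|\le1/(\gamma\mu\nu)$. Equation (21) gives $t^2\le\mu^2(1+\nu^2)\|a-s\|^2/(\kappa^2v_1)$. The first term in Eq. (24) is therefore at most

$$\frac{\delta b\,\mu\,(1+\nu^2)}{2\gamma\nu\kappa^2v_1}\,\|a-s\|^2.$$

The coefficient tends to zero with $\mu$, uniformly for $\kappa\in[\kappa_0,\kappa_1]$. Hence $s$ is strictly stable for small $\mu$. Moreover, $\mathbb E s>0$: this is clear for $\mathcal A=[0,1]$, and for $\mathcal A=[-1,1]$ it holds because $\phi$ is odd, nondecreasing, and nonconstant, while $\mu>0$.

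**Theorem 3.** *Let the gossip be transient and $c(a)=\gamma a^2/2$. If $\delta b/\gamma<\Theta$, unconditional defection is the only second-order equilibrium. A strictly stable second-order norm with $\mathbb E s>0$ exists if $\delta b/\gamma>2\Theta$ for acts in $[0,1]$, and if $\delta b/\gamma>\Theta$ for acts in $[-1,1]$.*

The norms constructed for this theorem give only a small amount of help.

### C. Averaging verdicts instead of impressions

In Ref. [7], individuals judge first and average afterward. Let us examine that order in the same limit $n\to\infty$, for scalar second-order assessments and the well-mixed weights of Table I.

Observer $k$ holds an opinion $m_{kj}$ of each recipient $j$, and a fresh standardized impression $x_{kj}$ of the donor's act toward $j$. For a bounded continuous assessment rule $\alpha$, the verdict on the donor and the opinion after gossip are

$$o_k=\frac1{\sqrt n}\sum_j\alpha(x_{kj},m_{kj})-\text{const},\qquad m_k=\theta o_k+(1-\theta)M, \tag{28}$$

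where $M$ is the population average of the verdicts. A resident gives $\beta(m)$ to a recipient of whom he or she holds opinion $m$.

Consider any stationary state of the limit. The verdicts are exchangeable Gaussian variables, so $o_k=M+\zeta_k$, where the $\zeta_k$ are centered Gaussian variables independent of each other and of $M$. Their common variance is positive if $\alpha$ depends on the impression, because $\sigma>0$. A resident's opinion is thus $m=M+\theta\zeta$.

As in Eq. (6), a donor who gives $a$ instead of $\beta(m)$ shifts each resident's verdict by

$$(\tau^2+\sigma^2)^{-1/2}\,\mathbb E\big[(a-\beta(m))\,\xi\,\alpha(\xi,m')\big]. \tag{29}$$

Here $m'=M+\theta\zeta'$ is the observer's opinion of the recipient, and $\xi$ is an independent standard Gaussian variable.

Now take a mutant whose assessment rule is constant. Its opinion is $(1-\theta)M$ up to a constant, so for $\theta<1$ it knows $M$ exactly. Let it give $a=\mathbb E[\beta(m)\mid M]$. Given $M$, the variables $m$ and $m'$ are independent, so Eq. (29) vanishes and the mutant receives the same help as a resident. By strong convexity, it saves at least $(\gamma/2)\,\mathbb E\,\mathrm{Var}[\beta(m)\mid M]$ in cost. For $\theta>0$, this is positive unless $\beta$ is constant almost everywhere.

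**Theorem 4.** *In the limit $n\to\infty$ of scheme (28) with $0<\theta<1$, suppose that $\alpha$ depends on the impression and that $\beta$ is not almost everywhere constant. In every stationary state, some mutant with a constant assessment rule earns strictly more than the residents.*

At $\theta=0$ this mutant is neutral, in agreement with Ref. [7]. The mechanism is the one that Grossman and Stiglitz found in markets, where an aggregate that reveals everybody's information removes the reason to supply one's own [17].

## IV. Discussion and Summary

In summary, we have characterized the homogeneous averaging processes under which a norm can resist all mutants in our model. Reaching a consensus about each act requires only $p_l\to0$, whereas stable cooperation requires $\sum_lp_l<\infty$. The difference arises because every level of assessment must be enforced by a deeper one, and the incentive at depth $k$ is weakened by the disagreement accumulated along the entire chain. The order of communication and judgment also matters. For the well-mixed weights of Ref. [7] with $0<\theta<1$, averaging impressions permits strictly stable cooperation, while averaging second-order verdicts rewards those who stop judging.

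Equation (19) has two further consequences. Since $0\le p_l\le1$,

$$\tau\,(1+\sigma^2/\tau^2)^G\le\Theta\le\tau\exp(G\sigma^2/\tau^2).$$

For well-mixed gossip, $G=\theta^2/(1-\theta^2)$, so the threshold in Theorem 3 grows exponentially in $1/(1-\theta)$ as people listen less. In addition, $\Theta\ge\tau+G\sigma^2/\tau$, and therefore

$$2\sigma\sqrt G\le\inf_\tau\Theta\le\sqrt{2e}\,\sigma\sqrt G.$$

For $G>0$, the threshold diverges as $\tau\to0$. Some shared error is useful, because without it one person's view of a recipient says nothing about the views of others. This agrees with the impossibility results for independent signals [6,18].

Our conclusions have several limits. We have taken $n\to\infty$ before examining all norms, and we do not claim that Theorem 1 holds at fixed $n$. Its constant $C$ may be very small. It requires $\gamma>0$, which excludes equilibria that rest on exact indifference, such as those of Ref. [19]. It also assumes that residents behave alike and do not condition their help on their own records. Otherwise a person's acts would carry information about his or her state, and Eq. (5) could fail.

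Finally, we have assumed that impressions are passed on faithfully and overwritten by their averages. Theorems 1–3 use the communication process only through the nonincreasing sequence $p_l$. If people could instead take the plain mean of all original impressions within distance $l$, then $p_l$ would be of order $l^{-d}$. Two dimensions would then suffice, although one still would not. It remains open whether selection acting on the weights themselves would lead a population to gossip that is transient.

## References

[1] H. Ohtsuki and Y. Iwasa, J. Theor. Biol. **231**, 107 (2004).

[2] N. E. Glynatsi, C. Hilbe, and Y. Murase, "Exact conditions for evolutionary stability in indirect reciprocity under noise," arXiv:2509.08006 (2025).

[3] C. Hilbe, L. Schmid, J. Tkadlec, K. Chatterjee, and M. A. Nowak, Proc. Natl. Acad. Sci. USA **115**, 12241 (2018).

[4] Y. Fujimoto and H. Ohtsuki, Proc. Natl. Acad. Sci. USA **120**, e2300544120 (2023).

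[5] M. Kawakatsu, T. A. Kessinger, and J. B. Plotkin, Proc. Natl. Acad. Sci. USA **121**, e2400689121 (2024).

[6] Y. Murase and C. Hilbe, "Indirect reciprocity under opinion synchronization," arXiv:2409.05551 (2024).

[7] Y. Mun, Q. A. Le, and S. K. Baek, "Making public reputation out of private assessments," arXiv:2410.09098 (2024).

[8] S. Lee, Y. Murase, and S. K. Baek, Sci. Rep. **11**, 14225 (2021).

[9] V. Bhaskar, Rev. Econ. Stud. **65**, 135 (1998).

[10] V. Bhaskar, G. J. Mailath, and S. Morris, Rev. Econ. Stud. **80**, 925 (2013).

[11] A. Rubinstein, Am. Econ. Rev. **79**, 385 (1989).

[12] G. J. Mailath and S. Morris, Theor. Econ. **1**, 311 (2006).

[13] M. H. DeGroot, J. Am. Stat. Assoc. **69**, 118 (1974).

[14] F. Spitzer, *Principles of Random Walk*, 2nd ed. (Springer, New York, 1976).

[15] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, Cambridge, 1997).

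[16] E. B. Dynkin and A. Mandelbaum, Ann. Stat. **11**, 739 (1983).

[17] S. J. Grossman and J. E. Stiglitz, Am. Econ. Rev. **70**, 393 (1980).

[18] H. Matsushima, Econ. Lett. **35**, 253 (1991).

[19] S. Takahashi, J. Econ. Theory **145**, 42 (2010).
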